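# Formulas for the Frobenius Number of Three or More Integers: A Dimension Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical problem of Frobenius may be stated as follows:

"Given coprime positive integers $a_0,\dots,a_m$, find the largest integer $g(a)$ that is not a non-negative integer combination of them."

For two integers the answer is a polynomial, and for three it can be read from a continued fraction. We call a *formula of dimension $n$* any calculation of bounded length, with arbitrary case distinctions, that uses $+,-,\times$ and extreme points of integer programs of dimension at most $n$ in boundedly many variables. Dimension 1 includes floors, greatest common divisors and modular inverses. Dimension 2 includes convergents of continued fractions.

We prove that for every $m\ge2$, the Frobenius number of $m+1$ integers has no formula of dimension $m-1$. It is not even a root of a nonzero polynomial of bounded degree whose coefficients have such formulas. In this model, producing it from $\ell$-bit inputs takes $\Omega(\sqrt{\log\ell})$ steps in the worst case, as does producing the optimal value of a knapsack problem with $m$ items.

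We also give a sharp measure of the cost of the missing dimension. Fix $m\ge3$. For a calculation of bounded length to find an integer relation among $a_0,\dots,a_m$ of norm $O((\max a_i)^{1/m+\varepsilon})$, it is necessary and sufficient to solve $\Theta(\log(1/\varepsilon))$ programs of dimension $m-1$.

## Notation and Conventions

| Symbol | Meaning |
|---|---|
| $m,p$ | fixed integers with $2\le m<p$ |
| $C,C_1,C_2,C_3,O(\cdot)$ | constants depend only on $p$ |
| $g(a)$, $H$ | the Frobenius number and the largest entry of $a=(a_0,\dots,a_m)$ |
| relation of $a$ | an integer vector $z$ with $a\cdot z=0$, and likewise for polynomials |
| $\Vert z\Vert$ | the maximum norm |
| $\deg$ | degree in $t$, with $\deg0=-\infty$; for a vector, the largest degree of an entry |
| $\mathbf e_i$, $\mathbf 1$ | a unit vector, the all-ones vector |

# Chapter 1. Introduction: Formulas, Classical and Abstract

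## 1.1 The Goal

Chih [Chi13] develops affine programming over ordered rings, and asks how much of the classical theory survives a change of scalars. Over an ordered division ring, his Simplex Algorithm [Chi13, Theorem 7.5.2] finishes in a number of operations bounded in terms of the size of the tableau. The optimum is therefore given by a formula with finitely many cases.

His first example of another ring is $\mathbb Z$, with the knapsack problem, and over $\mathbb Z$ duality fails [Chi13, Chi15]. Our goal is to find out what becomes of the formula. We ask:

- Do the classical one-equation integer problems have formulas, once rounding and the Euclidean algorithm are allowed?
- If every integer program of smaller dimension can be solved in one step, how many such steps are needed?

## 1.2 Classical Formulas

**Problem 1.2.1** (The Bundle Problem)**.** A mill ships boards in bundles of $5$, $7$ and $11$. **What is the largest order that it cannot fill exactly?**

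With two bundle sizes the answer is Sylvester's $a_0a_1-a_0-a_1$. With three, let $c_ia_i=\sum_{j\ne i}x_{ij}a_j$ be the least positive multiple of $a_i$ that is a non-negative combination of the others. Johnson [Joh60] reduces the problem to pairwise coprime $a_i$ with all $c_i>1$, and shows that then
$$g(a)=c_0a_0+\max(x_{12}a_2,\ x_{21}a_1)-a_0-a_1-a_2.$$
Here $25=2\cdot7+11$, $21=2\cdot5+11$ and $22=3\cdot5+7$, so $g=25+11-23=13$. Each of these three equations solves an integer program of dimension 2. Rødseth [Rød78] gives a formula in terms of a continued fraction.

For any fixed number of integers there is a polynomial time algorithm [Kan92], but the search for formulas has succeeded only in special cases [RA05]. The closest negative result is due to Curtis [Cur90]: for three integers, $g(a)$ and the $a_i$ satisfy no nonzero polynomial identity. This leaves open formulas that contain even one floor.

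## 1.3 General Framework

**Definition 1.3.1.** An integer solution $x$ of $Ax\le b$ is an *extreme point* if there is no nonzero integer vector $z$ for which $x+z$ and $x-z$ are both solutions.

This is the notion of [Chi13, Definition 2.4.21] for the ring $\mathbb Z$. Every vertex of the integer hull is an extreme point.

**Definition 1.3.2.** A *calculation of dimension $n$* builds a list of integers, starting from $0,1,-1$ and the inputs. Each *step* is of one of two kinds.

1. A *ring step* appends the sum, difference or product of two entries.
2. A *call* selects a system $Ax\le b$ and appends the coordinates of any one of its extreme points. The system has at most $p$ unknowns and any finite number of rows. Its coefficients are in the list, and its real solution set has dimension at most $n$.

The entries of the list are said to be *produced*. All choices may depend on the inputs in any way. A function *has a formula of dimension $n$* if, for some $p$ and $s$, each of its values can be produced from its arguments in $s$ steps.

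Thus comparisons and case distinctions cost nothing.

**Example 1.3.3.**

1. Suppose a system as in Definition 1.3.2 has an optimal integer solution for some linear objective. Then one call produces an optimal solution. To see this, add the sign constraints of an orthant containing an optimum, and take the optimum in it with $(|x_1|,|x_2|,\dots)$ lexicographically least. If $x\pm z$ were feasible with $z\neq0$, both would be optimal and one would be lexicographically smaller.
2. Let $a,b>0$. In dimension 1 we obtain $\lfloor a/b\rfloor$ by maximizing $x$ subject to $bx\le a$. We obtain $b/\gcd(a,b)$ by minimizing $x\ge1$ subject to $ax=by$. We obtain Bézout coefficients, and hence modular inverses, from $ax+by=\gcd(a,b)$.
3. In dimension 2 we obtain any convergent $y/x\neq a/b$ of $a/b$. By the best approximation property, it is an extreme point of $x\ge1$, $\pm(ax-by)\ge1$, for the appropriate sign. Johnson's formula also has dimension 2.

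Exponentiation is not a step. With it, every Kalmár elementary function, and so $g$, has a formula [Maz02].

## 1.4 Summary of Results

Unless stated otherwise, calculations have dimension $m-1$, where $m\ge2$.

**Theorem 1.4.1** (No Formula)**.** *For every $s\ge1$ there are coprime positive integers $a_0,\dots,a_m$, of at most $2^{Cs^2}$ bits, with the following property. No calculation of $s$ steps from $a$ produces the coefficients of a nonzero polynomial of degree at most $s$ that has $g(a)$ as a root.*

Taking the polynomial $g(a)-y$, we see that $g(a)$ itself is not produced. So three integers admit no formula in floors, greatest common divisors and modular inverses. Four integers admit none even with convergents and Frobenius numbers of triples added. On $\ell$-bit inputs, $\Omega(\sqrt{\log\ell})$ steps are needed in the worst case.

By Siegel's lemma, $a$ has a nonzero relation of norm $O(H^{1/m})$. The next theorem determines how quickly this exponent can be approached.

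**Theorem 1.4.2** (The Cost of One Dimension)**.**

1. *Let $s\ge r\ge1$. For infinitely many coprime positive tuples $a$, every nonzero relation produced in at most $s$ steps, of which at most $r$ are calls, has norm at least $H^{1/m+2^{-Cr}}$.*
2. *Let $m\ge3$ and $r\geq1$. For every coprime positive tuple $a$, $O(r)$ steps produce a nonzero relation of norm $O(H^{1/m+2^{-r}})$.*

For $m\ge3$, a calculation of bounded length therefore needs $\Theta(\log(1/\varepsilon))$ calls to reach the exponent $1/m+\varepsilon$.

**Theorem 1.4.3** (Knapsack)**.** *Producing $\max\{w\cdot x: w\cdot x\le b,\ x\in\mathbb Z^m,\ x\ge0\}$ from $\ell$-bit positive integers $w_1,\dots,w_m,b$ takes $\Omega(\sqrt{\log\ell})$ steps in the worst case.*

We also show that $g$ always has a formula of *some* dimension (Proposition 4.3.1). Hence Frobenius numbers of boundedly many integers do not generate the others.

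Lower bounds for arithmetic with rounding were proved for the greatest common divisor by Mansour, Schieber and Tiwari [MST91] and by van den Dries [vdD03]. Van den Dries and Moschovakis [vdDM09] reached $\Omega(\sqrt{\log\ell})$, even for deciding coprimeness. Our bounds concern producing a number. They have the same order, in a model where the greatest common divisor costs $O(1)$ steps.

# Chapter 2. Programs over Polynomial Rings

## 2.1 Introduction

In this chapter we replace $\mathbb Z$ by $\mathbb C[t]$, and size by degree. The short relations of $m+1$ generic polynomials carry an action of the simple Lie algebra $\mathfrak{sl}_m$, of dimension $m^2-1$. A call imposes at most $m^2-m$ conditions on this action. We show that the surviving part is an ideal, so that all of it survives.

The use of differentials and of simplicity follows the tradition of Ax [Ax71] and Kolchin [Kol68]. The gap argument in Lemma 2.3.1 is modeled on the Grauert–Mülich theorem [GM75].

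## 2.2 Tools

Fix $N\ge1$. Let $f=(f_0,\dots,f_m)$ be polynomials in $\mathbb C[t]$ of degree at most $mN$. A family of polynomials with a given degree bound is *generic* if all its coefficients are algebraically independent over $\mathbb Q$.

**Definition 2.2.1.** Let $A,b$ have entries in $\mathbb C[t]$, let $X\in\mathbb C[t]^q$, and let $\sigma_i=b_i-A_iX$ be the slacks. We call $X$ *rigid* for $A,b$ if:

- **(R1)** the rows $A_i$ with $\sigma_i=0$ have a common kernel of dimension at most $m-1$ over $\mathbb C(t)$;
- **(R2)** no nonzero $Z\in\mathbb C[t]^q$ satisfies $\deg(tA_iZ)\le\deg\sigma_i$ for all $i$.

A *polynomial calculation* starts from $0,1,-1,t^{N+1},f_0,\dots,f_m$. It proceeds as in Definition 1.3.2, except that a call appends a rigid vector for data $A,b$ taken from the list.

The first lemma is the familiar Hilbert–Burch description of relations; compare [CSC98].

**Lemma 2.2.2.** *If $f$ is generic, then it is the vector of signed maximal minors of a generic $(m+1)\times m$ matrix $U$ of degree $N$. Moreover, $U$ has a polynomial left inverse, and $t^{-N}U$ has a left inverse whose entries are rational functions of degree at most $0$. Every relation $Z$ of $f$ is $Uy$ for a polynomial vector $y$ with $\deg y\le\deg Z-N$.*

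*Proof.* We begin with a generic $U$ and let $f$ be its signed minors, so that $fU=0$. Specialize $U$ to the bidiagonal matrix with entries $t^N$ and $-1$. Then $f_0=\pm1$ and $f_m=\pm t^{mN}$. Hence the resultant of $f_0$ and $f_m$, as forms of degree $mN$, is nonzero for generic $U$. So $f_0,f_m$ are coprime, and one has degree $mN$. Adjugates now give both left inverses, and these give the statement about relations.

Let $k_1$ be the field generated by the coefficients of $f$. The relations of degree at most $N$ form an $m$-dimensional space, which has a basis $U'$ defined over $k_1$. Thus $U=U'B$ for a constant matrix $B$, and comparing minors gives $\det B\in k_1$. The transcendence degree of $k_1$ is therefore at least
$$m(m+1)(N+1)-(m^2-1)=(m+1)(mN+1).$$
So $f$ is generic. An automorphism of $\mathbb C$ carries it to any other generic tuple. □

Now let $k\subset\mathbb C$ be a finitely generated field, let $F=k(t)$, and let $\mathcal O=\{x\in F:\deg x\le0\}$. Choose a transcendence basis of $k$ over $\mathbb Q$. Extend its partial derivatives $\partial_1,\dots,\partial_e$ to $F$ by $\partial_it=0$, and put
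$$dx=(\partial_1x,\dots,\partial_ex)\in F^e.$$
The map $d$ sends polynomials to polynomial vectors and does not raise their degree. A change of transcendence basis acts by a matrix in $GL_e(k)$, and affects none of the definitions below.

For a field $\mathbb Q(t)\subseteq L\subseteq F$, let $V_L$ be the $F$-span of $dL$. By the Jacobian criterion, elements of $F$ are algebraically independent over $L$ exactly when their differentials are linearly independent modulo $V_L$.

**Definition 2.2.3.** Let $V\subseteq F^e$ be an $F$-subspace. Let $Q_V(j)$ be the $k$-space of classes in $F^e/V$ that have a representative in $k[t]^e$, and also a representative in $t^j\mathcal O^e$. The *defect* of $V$ is $\kappa(V)=\dim_kQ_V(-2)$. When $V=V_L$ we write $Q_L(j)$ and $\kappa(L)$.

**Lemma 2.2.4.** *Let $\kappa=\kappa(V)$ be finite and let $h\ge0$.*

1. *$Q_V(j)=0$ for $j\le-\kappa-2$.*
2. *If the class of $\theta$ lies in $Q_V(h)$, then $\kappa(V+F\theta)\le\kappa+h+1$.*
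3. *If $\theta_1,\dots,\theta_q\in Q_V(h)$ are dependent over $F$, then they have a nontrivial dependence with polynomial coefficients of degree at most $q(h+\kappa+1)$.*

*Proof.*

1. If $0\ne\omega\in Q_V(j)$, then $\omega,t\omega,\dots,t^\kappa\omega$ are $\kappa+1$ independent elements of $Q_V(-2)$.

2. Consider the $k$-space of pairs $(\alpha,\phi)$, where $\alpha\in F^e/V$ has a polynomial representative, $\phi\in t^{-1}\mathcal O$, and $\alpha-\phi\theta$ has a representative of degree at most $-2$. Sending a pair to $\alpha$ modulo $\theta$ maps this space onto $Q_{V+F\theta}(-2)$. Indeed, the polynomial part of an arbitrary multiplier of $\theta$ can be absorbed into $\alpha$. The pairs with $\deg\phi\le-h-2$ form a subspace of codimension at most $h+1$, and for these pairs $\alpha\in Q_V(-2)$.

3. Let $Y$ be the $F$-span of the $\theta_i$, and let $Y_j$ be its intersection with the image of $t^j\mathcal O^e$. This is a finitely generated torsion-free module over the discrete valuation ring $\mathcal O$, of rank at most $q-1$. Also $Y_{j-1}=t^{-1}Y_j$, so $\dim_kY_j/Y_{j-1}\le q-1$. With part 1 this gives, for $j\geq0$,
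$$\dim_k\bigl(Y\cap Q_V(j)\bigr)\le(q-1)(j+\kappa+2).$$
The coefficient vectors of degree at most $w$ form a space of dimension $q(w+1)$, which maps into $Y\cap Q_V(w+h)$. The map has a kernel once $w+1>(q-1)(h+\kappa+1)$. □

**Lemma 2.2.5.** *If $f$ is generic, with coefficients in $k$, then $L_0=\mathbb Q(t,f_0,\dots,f_m)$ has defect $0$.*

*Proof.* Include the coefficients $f_{ij}$ in the transcendence basis. Then $df_i$ has entry $t^j$ in position $(i,j)$, and zeros outside these positions. Suppose $\alpha$ is polynomial and $\deg(\alpha-\sum\phi_idf_i)\le-2$. The entries of $\alpha$ outside all the positions $(i,j)$ vanish. Moreover, the polynomial $\alpha_{i,j+1}-t\alpha_{ij}$ has negative degree, so it vanishes as well. Hence $\alpha=\sum_i\alpha_{i0}\,df_i\in V_{L_0}$. □

## 2.3 The Independence Theorem

We first describe the effect of a single call.

**Lemma 2.3.1.** *Let $L$ have finite defect $\kappa$. Let $X\in k[t]^q$ be rigid for data with entries in $L\cap k[t]$. Then there are a field $L(X)\subseteq L'\subseteq F$ and at most $m^2-m$ vectors $\theta$ in the $L'$-span of $dL'$ such that:*

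- *these vectors span $V_{L'}$ modulo $V_L$;*
- *their classes lie in $Q_L((m-1)(\kappa+1))$.*

*Consequently $\kappa(L')+1\le m^3(\kappa+1)$.*

*Proof.* Let $\Gamma$ be the module of $Z\in k[t]^q$ with $A_iZ=0$ whenever $\sigma_i=0$. It is a direct summand of $k[t]^q$, of rank $\nu\le m-1$. Put
$$\Phi Z=(t^{-\deg\sigma_i}A_iZ)_{\sigma_i\ne0}.$$
By (R2), $\deg\Phi Z\ge0$ for every nonzero $Z\in\Gamma$.

Choose a basis $u_1,\dots,u_\nu$ of $\Gamma$ for which the degrees $\lambda_j=\deg\Phi u_j$ have least sum, ordered so that $\lambda_1\le\dots\le\lambda_\nu$. The leading coefficient vectors of the $\Phi u_j$ are independent, since a dependence would let us lower one $\lambda_j$. Thus the matrix with columns $t^{-\lambda_j}\Phi u_j$ has a left inverse over $\mathcal O$.

Put $u_0=X$ and $\lambda_0=0$, and work modulo $V_L$, where $dA$ and $db$ vanish. If $\sigma_i=0$, then $A_i\,du_l\equiv0$. Hence there are unique classes $\theta_{jl}$ with
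$$du_l\equiv\sum_{j=1}^{\nu}u_j\theta_{jl}\qquad(0\le l\le\nu).$$
Since $\Gamma$ is a direct summand, $(u_1,\dots,u_\nu)$ has a polynomial left inverse. So each $\theta_{jl}$ has a polynomial representative.

Next, $A_i\,du_l\equiv d(A_iu_l)$ for $l\ge1$, and $A_i\,du_0\equiv-d\sigma_i$. So the entries of $\Phi\,du_l$ have representatives of degree at most $\lambda_l$. Applying the left inverse over $\mathcal O$, we obtain
$$\theta_{jl}\in Q_L(\lambda_l-\lambda_j).$$

Let $\rho\ge0$ be the first index with $\lambda_{\rho+1}-\lambda_\rho\ge\kappa+2$, or let $\rho=\nu$ if there is none. Then $\lambda_\rho\le(m-1)(\kappa+1)$. By Lemma 2.2.4(1), $\theta_{jl}=0$ for $l\le\rho<j$.

Let $L'=L(u_0,\dots,u_\rho)$. The classes $\theta_{jl}$ with $1\le j\le\rho$ and $0\le l\le\rho$ span $V_{L'}/V_L$, and there are $\rho(\rho+1)\le m^2-m$ of them. A left inverse of $(u_1,\dots,u_\rho)$ over $L'$ gives representatives in the $L'$-span of $dL'$. By Lemma 2.2.4(2), each raises the defect by at most $m(\kappa+1)$, which gives the last claim. □

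**Theorem 2.3.2** (Independence Theorem)**.** *There is a positive integer $C_1$ with the following property. Let $r\ge1$, let $N\ge2^{C_1r}$, and let $f$ be generic. Let $Z^0,\dots,Z^m$ be relations of $f$ of degree at most $N+1$, with*
$$G=\sum_{i=0}^m f_iZ^i_i\ne0.\tag{2.1}$$
*Then $G$ is transcendental over the field generated by the list of any polynomial calculation with at most $r$ calls.*

*Proof.* Take $U$ from Lemma 2.2.2, and write $Z^i=Uy^i$ with $\deg y^i\le1$. Let $k$ be generated by the coefficients of $U$, of the $y^i$, and of the list.

**Step 1: The tower.** Apply Lemma 2.3.1 to the calls in turn, repeating the last field if there are fewer than $r$ calls. We obtain $L_0\subseteq\dots\subseteq L_r$, where $L_r$ contains the list. Put $\mu=m^{3r}$. Then $\kappa(L_j)<\mu$ for all $j$, and the vectors $\theta$ of the $j$th call have classes in $Q_{L_{j-1}}(\mu)$.

**Step 2: The constants.** For a subfield $k_0\subseteq k$ given by $c$ generators, put
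$$K_j=L_jk_0,\qquad M=K_r(U),\qquad w=2m^2(2\mu+c).$$
The differential of an element of $k$ lies in $k^e$. So Lemma 2.2.4(2), with $h=0$, gives $\kappa(K_j)<\mu+c$.

Begin with $k_0$ generated by the $2m(m+1)$ coefficients of the $y^i$. Suppose some element of $M$ is transcendental over $k_0(t)$ and is a quotient of polynomials of degree at most $w$. We then adjoin the coefficients of these two polynomials to $k_0$, update $c,K_j,M,w$, and repeat.

Each round lowers the transcendence degree of $M$ over $k_0(t)$, which at first is at most $m(m+1)+r(m^2-m)$. Each round multiplies $2\mu+c$ by at most $5m^2$. So the process stops with $c\le2^{C_1r}\le N$, for a suitable $C_1$.

Let $F_0$ be the algebraic closure of $k_0(t)$ in $F$. We have arranged that

> $(*)$ every element of $M$ that is a quotient of polynomials of degree at most $w$ lies in $F_0$.

**Step 3: The Lie algebra.** Let $\mathcal D_j$ be the space of derivations $\delta=\sum\phi_i\partial_i$, with $\phi_i\in F$, that vanish on $K_j$. It is closed under brackets, and its members vanish on $F_0$. It is dual to $F^e/V_{K_j}$ under the pairing $(dx)(\delta)=\delta x$.

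Let $U_0$ be $U$ without row $0$, and let $\Theta=U_0^{-1}dU_0$. Modulo $V_{L_0}$ we have $f\,dU\equiv0$, and therefore
$$dU\equiv U\Theta,\qquad\operatorname{tr}\Theta=df_0/f_0\equiv0.$$
The two left inverses in Lemma 2.2.2, which may be taken over $k$, show that the entries of $\Theta$ have classes in $Q_{L_0}(0)$. We claim that
$$\Theta(\mathcal D_j)=\mathfrak{sl}_m(F)\qquad(0\le j\le r).\tag{2.2}$$

For $j=0$, we first show that the $dU_{il}$ are independent modulo $V_{k_0(t)}$. Include the coefficients of $U$ in the transcendence basis. If $\phi_{il}\ne0$, then $\sum\phi_{il}\,dU_{il}$ has among its entries $\phi_{il},t\phi_{il},\dots,t^N\phi_{il}$, which are independent over $k$. On the other hand, a member of $V_{k_0(t)}$ is a combination of $c$ vectors in $k^e$. Its entries span a $k$-space of dimension at most $c\le N$. This proves the independence.

So for each $\xi\in\mathfrak{sl}_m(F)$ there is a derivation vanishing on $k_0(t)$ with $\delta U=U\xi$. It satisfies $\delta f_i=f_i\operatorname{tr}\xi=0$, and so lies in $\mathcal D_0$.

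**Step 4: The induction.** Assume (2.2) for $j-1$. Let $\theta=(\theta_1,\dots,\theta_q)$ be the vectors of the $j$th call, so that $q\le m^2-m$.

Consider the dependences modulo $V_{K_{j-1}}$ among the entries of $\Theta$ and the $\theta_i$. They are spanned by those of minimal support, each of which is unique up to a scalar. Scale such a dependence so that one coefficient is $1$. By Lemma 2.2.4(3), its coefficients are quotients of polynomials of degree at most $w$.

These coefficients also lie in $M$. Indeed, modulo $V_{K_{j-1}}$, all our vectors are $M$-combinations of the differentials of a transcendence basis of $M$ over $K_{j-1}$, and those differentials are independent over $F$. So the dependences form the kernel of a matrix over $M$. By $(*)$, the space of dependences is defined over $F_0$.

The annihilator of this space is the image of the map
$$\mathcal D_{j-1}\to\mathfrak{sl}_m(F)\oplus F^q,\qquad\delta\mapsto(\Theta(\delta),\theta(\delta)).$$
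So the image is spanned by the set $\mathfrak h$ of its points with entries in $F_0$. By induction, $\mathfrak h$ projects onto $\mathfrak{sl}_m(F_0)$. Since $q<m^2-1$, the space
$$\mathfrak a=\{\xi:(\xi,0)\in\mathfrak h\}$$
is nonzero.

We show that $\mathfrak a$ is an ideal. Let $\xi\in\mathfrak a$ and $\zeta\in\mathfrak{sl}_m(F_0)$. Choose $\delta,\eta\in\mathcal D_{j-1}$ with images $(\xi,0)$ and $(\zeta,\gamma)$ in $\mathfrak h$. Then
$$[\delta,\eta]U=\delta(U\zeta)-\eta(U\xi)=U[\xi,\zeta].$$
Since $\theta(\delta)=0$, the derivation $\delta$ vanishes on $K_j$. Writing $\theta_i=\sum x\,dx'$ with $x,x'\in L_j$, we find
$$\theta_i([\delta,\eta])=\sum x\,\delta\eta x'=\delta\Bigl(\sum x\,\eta x'\Bigr)=\delta\gamma_i=0.$$
Thus $[\xi,\zeta]\in\mathfrak a$. As $\mathfrak{sl}_m(F_0)$ is simple, $\mathfrak a$ is all of it. This proves (2.2) for $j$.

**Step 5: Transcendence.** Let $Y$ be the matrix with columns $f_iy^i$. Its entries lie in $K_0$, and $G=\operatorname{tr}(YU)$. Suppose $G$ is algebraic over $K_r$. Then $\mathcal D_r$ kills $G$, so by (2.2), $\operatorname{tr}(YU\xi)=0$ for every traceless $\xi$. Hence $YU=(G/m)I$. Applying $\mathcal D_r$ to this equation gives $YU\xi=0$ for every traceless $\xi$. So $G=0$, a contradiction. □

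## 2.4 Conclusion

For generic polynomials of degree $mN$, reaching a short relation takes $\Omega(\log N)$ calls, however many ring steps are used.

# Chapter 3. Programs over the Integers

## 3.1 Introduction

We now substitute a large integer $T$ for $t$. It is known that optimal solutions of such families are eventually quasi-polynomial [CW13, She18]; for the Frobenius problem see [RW15]. We need a version with explicit bounds and with rigidity, and we prove it directly.

## 3.2 Lifting Extreme Points

**Definition 3.2.1.** A polynomial $P\in\mathbb Q[t]$ has *size $(D,\beta)$* if $\deg P\le D$ and, for some positive integer $v\le2^\beta$, the coefficients of $vP$ are integers of absolute value at most $2^\beta$.

If such a $P$ is nonzero and $T\ge2^{\beta+2}$, then
$$2^{-\beta-1}T^{\deg P}\le|P(T)|\le2^{\beta+1}T^{\deg P}.\tag{3.1}$$

**Lemma 3.2.2.** *There is an integer $C_2\ge2$ with the following property. Let $D,\beta\ge2$, and let $T$ be an integer with $\log_2T\ge D^{C_2}\beta$. Suppose the entries of $A,b$ have size $(D,\beta)$ and take integer values at $T$. If a call on $A(T)x\le b(T)$ returns $x$, then $x=X(T)$ for a rigid $X$ with entries of size $(C_2D,D^{C_2}\beta)$.*

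*Proof.* In this proof, *small* means of size $(O(D),D^{O(1)}\beta)$, and $E$ stands for bounds of the form $2^{D^{O(1)}\beta}$. We choose $C_2$ last, so that $T$ is much larger than each $E$ that occurs.

We use Cramer's rule as follows. A solvable linear system in $O(D)$ unknowns, with integer coefficients bounded by $E$, has a solution whose numerators and common denominator are bounded by a new $E$. The same holds for nonzero solutions of homogeneous systems.

Let $x\in\mathbb Z^q$, and put $w_i=b_i(T)-A_i(T)x+1\ge1$. Since $x$ is extreme, every nonzero integer vector $z$ has $|A_i(T)z|\ge w_i$ for some $i$. In particular $A(T)$ has rank $q$. Renumber so that the first $q$ of the rows $A_i(T)/w_i$ have the largest absolute determinant. Every other such row is a combination of these with coefficients in $[-1,1]$. Therefore
$$\max_{i\le q}\,|A_i(T)z|/w_i\ge1/q\qquad(0\ne z\in\mathbb Z^q).\tag{3.2}$$
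Let $B$ and $b'$ consist of the first $q$ rows of $A$ and $b$.

Order the terms $t^j\mathbf e_i$ by the weight $T^j/w_i$, breaking ties by $i$. This is a term order on $\mathbb Q[t]^q$. Let $\nu_i$ be least such that $t^{\nu_i}\mathbf e_i$ is the leading term of a member of $B\,\mathbb Q[t]^q$. The *standard* terms $t^j\mathbf e_i$ with $j<\nu_i$ form a basis of the quotient module. Hence $\sum\nu_i=\deg\det B$.

Division with remainder gives unique polynomial vectors $u_1,\dots,u_q,X_0$ such that
$$Bu_i-t^{\nu_i}\mathbf e_i\qquad\text{and}\qquad S=b'-BX_0$$
are combinations of standard terms. The leading term of $Bu_i$ is $t^{\nu_i}\mathbf e_i$. Inverting $B$ shows that these vectors have degree $O(D)$. They are unique solutions of linear systems as above, so they are small.

Let $W=(u_1,\dots,u_q)$. In row $i$ of $BW$, the diagonal entry is monic of degree $\nu_i$, and the others have lower degree. So $\deg\det BW=\deg\det B$. Thus $\det W$ is a nonzero constant, and $W^{-1}$ is a small polynomial matrix.

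Clear the denominators of $u_i$, evaluate at $T$, and apply (3.2). Every term of $Bu_i$ has weight at most $T^{\nu_i}/w_i$, so we obtain $w_i\le ET^{\nu_i}$.

Now put $c=W(T)^{-1}(X_0(T)-x)$. This vector has denominator at most $E$, and
$$(BW)(T)\,c=b'(T)-B(T)x-S(T).$$
Divide row $i$ by $T^{\nu_i}$. The right side becomes bounded by $E$, and the matrix on the left comes within $E/T$ of the identity. Hence $\Vert c\Vert\le E$. So $X=X_0-Wc$ is small, and $X(T)=x$.

It remains to check rigidity. The slacks $\sigma_i$ are small, so by (3.1), $\sigma_i=0$ exactly when row $i$ is tight at $x$. The real solution set contains a neighborhood of $x$ in the translate of the kernel of the tight rows. So that kernel has dimension at most $m-1$. Substituting $T$ cannot raise a rank, and (R1) follows.

Suppose $Z$ violates (R2). Inverting $B$ gives $\deg Z=O(D)$. The conditions on $Z$ are linear over $\mathbb Q$, so we may take $Z$ small with integer coefficients. By (3.1), $Z(T)\ne0$ and $|A_i(T)Z(T)|\le\sigma_i(T)$ for all $i$. This contradicts the extremeness of $x$. □

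## 3.3 Hard Instances

We next replace generic coefficients by integers. We use Bézout's inequality in the following form [HS80]. If a subset of $\mathbb C^v$ is defined by any number of equations of degree at most $\Delta$, then the degrees of its irreducible components sum to at most $\Delta^v$.

**Lemma 3.3.1.** *Let $s\ge r\ge1$, $N=2^{C_1r}$ and $D\ge mN$. There are $f_0,\dots,f_m$ of degree $mN$, whose coefficients are positive integers of $(sD)^{O(1)}$ bits, such that:*

1. *For every $G$ as in (2.1), no polynomial calculation with at most $s$ steps, at most $r$ calls and degrees at most $D$ produces the coefficients of a nonzero polynomial of degree at most $s$ with root $G-\sum f_i$.*
2. *The map $Z\mapsto f\cdot Z$ is a bijection from vectors of degree less than $N$ to polynomials of degree less than $(m+1)N$, over $\mathbb Q$.*
3. *$\operatorname{Res}(f_0,f_1)\ne0$ and $\gcd(f_0(0),f_1(0))=1$.*

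*Proof.* Consider a violation of (1), for an arbitrary complex $f$. Its *pattern* records the kind of each step, the list positions used in each step and in the final polynomial, and the degrees of all slacks. After discarding repeated rows, each call has $(sD)^{O(1)}$ rows. So there are $2^{(sD)^{O(1)}}$ patterns.

Fix a pattern, and take as unknowns the coefficients of $f$, of the list and of the $Z^i$. The ring steps, the upper bounds on the degrees of the slacks, the equations $f\cdot Z^i=0$ and the root condition are equations of degree $O(s)$ in $(sD)^{O(1)}$ unknowns.

The other requirements are that the slack degrees are attained, that (R1) holds, that (R2) holds for each bound on $\deg Z$, and that $G$ and the final polynomial are nonzero. These are countably many Zariski-open conditions.

Take an irreducible component containing a point that satisfies the open conditions. Suppose it projected dominantly to the space of tuples $f$. Then a very general point of it would satisfy the open conditions and have $f$ generic, contradicting Theorem 2.3.2. So its projection lies in a hypersurface, whose degree may be taken to be at most that of the component.

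Hence all $f$ violating (1) are zeros of one nonzero polynomial of degree $2^{(sD)^{O(1)}}$. Multiply it by the resultant in (3), and by the determinant of the map in (2), which is nonzero at $f_i=t^{iN}$. Let the product have degree $\Delta$. Give the coefficients of $f$ pairwise disjoint sets of $\Delta+1$ primes each, using the smallest primes. The product is nonzero at some point of this grid, and that point is the required $f$. □

**Proposition 3.3.2.** *Let $s\ge r\ge1$ and $N=2^{C_1r}$. There are infinitely many integers $T>(2m)^8$, the least having $2^{O(s^2)}$ bits, for each of which there is a tuple $a$ with the following properties. The calculations in (2) and (3) start from $a$ and $T^{N+1}$, and have at most $s$ steps and $r$ calls.*

1. *We have $\gcd(a_0,a_1)=1$ and $T^{mN}\le a_i\le T^{mN+1/8}$. There are $m$ independent relations of norm at most $T^{N+1/8}$.*
2. *No calculation produces a nonzero relation of norm at most $T^{N+3/2}$.*
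3. *No calculation produces the coefficients of a nonzero polynomial of degree at most $s$ with root $g(a)$.*

*Proof.* Take $f$ from Lemma 3.3.1, with $s+m+2$ in place of $s$ and with $D=C_2^{s+m+2}mN=2^{O(s)}$. Let $T$ be a multiple of $\operatorname{Res}(f_0,f_1)$ with $\log_2T\ge2^{C_3s^2}$, and put $a=f(T)$.

In this proof, *small* means of size $(2^{O(s)},2^{O(s^2)})$, and $E$ stands for bounds $2^{2^{O(s^2)}}$. We choose $C_3$ last, so that $T>(2m)^8$ and every $E$ is at most $T^{1/8}$.

By Lemma 3.2.2, each step multiplies the degree bound by at most $C_2$, and $\beta$ by at most $D^{O(1)}$. So each of our calculations is the value at $T$ of a polynomial calculation with small entries. Its degrees remain at most $D$ even after $m+2$ further ring steps.

**(1)** A common divisor of $a_0,a_1$ divides the resultant, hence $T$, hence $f_0(0)$ and $f_1(0)$. So it is $1$. Also $T^{mN}\le a_i\le ET^{mN}$.

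Counting equations shows that the relations of $f$ of degree at most $N$ form a space of dimension at least $m$. By Lemma 3.3.1(2), each is determined by its coefficient of $t^N$. So there are $m$ small integral relations whose coefficients of $t^N$ are independent. By (3.1), applied to a minor, their values at $T$ are independent. These values have norm at most $ET^N$.

**(2)** Such a relation would be $Z(T)$, where $Z$ is small and is produced by the polynomial calculation. By (3.1), $f\cdot Z=0$ and $\deg Z\le N+1$. Choose $i$ with $Z_i\ne0$. Then $G=f_iZ_i$ has the form (2.1), and $m+2$ more ring steps produce $G-\sum f_j$. This contradicts Lemma 3.3.1(1).

**(3)** We first bound $g=g(a)$. Any integer $v$ equals $a\cdot x$ for an integer vector $x$. Using the relations found in (1), we can move $x$ to within $ET^N$ of $(v/\sum a_i)\mathbf 1$. This makes $x\ge0$ once $v\ge ET^N\sum a_i$. Hence $0<g\le ET^{(m+1)N}$.

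For each $i$, write $g+a_i=a\cdot x^i$ with $x^i\ge0$ integral. Then $x^i_i=0$, since $g$ is not representable. Put
$$h^i=x^i-\mathbf e_i,\qquad z^i=h^0-h^i.$$
The $z^i$ are relations of norm at most $ET^N$, and $z^i_i=h^0_i+1$. Thus
$$g+\sum a_i=\sum a_iz^i_i.\tag{3.3}$$

We claim that every relation $z$ of norm at most $ET^N$ is the value of a small relation of $f$ of degree at most $N$. Expanding in base $T$, write $z=Z_0(T)$, where $\deg Z_0<N$ and the coefficients of $Z_0$ are integers bounded by $ET$. Then
$$f\cdot Z_0=(t-T)P,\qquad P\in\mathbb Z[t].$$
Solving for the coefficients of $P$ from the constant term upward shows that they are bounded by $E$. By Lemma 3.3.1(2), $P=f\cdot Y$ for a small $Y$ of degree less than $N$.

Now $Z=Z_0-(t-T)Y$ is a relation with $Z(T)=z$. Its coefficient of $t^N$ is minus a coefficient of $Y$, and so is small. By Lemma 3.3.1(2) and Cramer's rule, all of $Z$ is small. This proves the claim.

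By (3.3), $g$ is therefore the value at $T$ of $G-\sum f_i$, for a small $G$ as in (2.1). Suppose $g$ is a root of a nonzero polynomial with produced coefficients $P_0(T),\dots,P_s(T)$. Then $\sum_jP_j\cdot(G-\sum f_i)^j$ is small and vanishes at $T$. By (3.1) it is zero, contradicting Lemma 3.3.1(1). □

## 3.4 Conclusion

The obstruction of Chapter 2 persists for $s$ steps on integers of $2^{O(s^2)}$ bits.

# Chapter 4. Formulas and Their Cost

## 4.1 Introduction

Here we prove the theorems of Section 1.4. We then show that formulas for $g$ exist when the dimension is large enough.

## 4.2 Proofs of the Main Results

*Proof of Theorem 1.4.1.* Apply Proposition 3.3.2(3) with $r=s$ and the least $T$. Each $a_i$ has at most $(mN+1)\log_2T=2^{O(s^2)}$ bits. □

*Proof of Theorem 1.4.2.* For part 1, Proposition 3.3.2(1) gives $H^{1/m+1/(mN)}\le T^{N+3/2}$, where $mN=2^{O(r)}$. Now apply Proposition 3.3.2(2).

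Part 2 is the classical argument behind the inequalities of Hermite and Mordell; compare [GN08]. We can find a shortest nonzero vector of a lattice of rank at most $m-1$, given an integer basis, in $O(1)$ steps. For this we make one call for each coordinate at which the norm might be attained.

The relations of $a$ form a lattice of rank $m$ and determinant $O(H)$. Start with $z=(a_1,-a_0,0,\dots,0)$, and repeat the following round.

1. Divide $z$ by the greatest common divisor of its entries, and extend it to a basis of the lattice. This takes $O(1)$ Bézout computations.
2. Among nonzero integer combinations $v$ of the other $m-1$ basis vectors, minimize $\Vert z\wedge v\Vert$.
3. Replace $z$ by a shortest nonzero vector $z'$ of $\mathbb Zz+\mathbb Zv$. This is allowed because $m-1\ge2$.

By Minkowski's theorem,
$$\Vert z\wedge v\Vert=O\bigl(\Vert z\Vert\,(H/\Vert z\Vert)^{1/(m-1)}\bigr),\qquad\Vert z'\Vert=O(\Vert z\wedge v\Vert^{1/2}).$$
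So if $\Vert z\Vert\le\rho H^{1/m}$ with $\rho\ge1$, then $\Vert z'\Vert\le C\rho^{1/2}H^{1/m}$. We may start with $\rho=H$, and after $r$ rounds we have $\rho\le C^2H^{2^{-r}}$. □

*Proof of Theorem 1.4.3.* Take $a$ from Proposition 3.3.2, with $r=s$ and the least $T$. Put $B=T^{N+1}$ and $w_1=a_0$. For $2\le i\le m$, choose $w_i\in[a_0,2a_0)$ with $a_1w_i+a_i\equiv0\pmod{a_0}$. Put $b=B\sum w_i-1$. These data have $2^{O(s^2)}$ bits, and are produced in $O(1)$ steps.

There is a bijection from vectors $y\in\mathbb Z^m$ to relations $z$ of $a$, given by
$$z_1=w\cdot y,\qquad z_i=y_i\ \ (i\ge2),\qquad z_0=-\frac1{a_0}\sum_{i\ge1}a_iz_i.$$
Substituting $x=B\mathbf 1+y$, the knapsack problem asks us to maximize $z_1$ subject to $z_1\le-1$ and $y\ge-B\mathbf 1$.

One of the relations in Proposition 3.3.2(1) has $z_1\ne0$, since they span all relations over $\mathbb Q$. It has $\Vert y\Vert\le2mT^{N+1/8}\le B$, so it or its negative is feasible. Thus an optimal solution has $|z_1|\le B$. Every feasible $y$ has $\Vert y\Vert\le2mB$. So every optimal solution gives a nonzero relation of norm at most $2m^2T^{1/8}B\le T^{N+3/2}$.

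Once the optimal value $v$ is produced, one call on $x\ge0$, $w\cdot x=v$ produces an optimal solution, since this system has dimension at most $m-1$. The relation then takes $O(1)$ further steps. By Proposition 3.3.2(2), producing $v$ takes at least $s-O(1)$ steps. □

## 4.3 Existence of Formulas

The next proof combines Lenstra's branching [Len83] with the selection of flat directions in [Kan92, ES08]. We use the flatness theorem: for each $j$ there is an integer $\omega$ such that a nonempty polytope in $\mathbb R^i$, $1\le i\le j$, with no integer point has width at most $\omega$ along some nonzero integer functional.

**Proposition 4.3.1.** *For each $j\ge2$, the Frobenius number of $j$ coprime positive integers has a formula of some dimension $n(j)$.*

*Proof.* We build a tree proving that $a\cdot x=g$, $x\ge0$ has no integer solution. Systems with no real solution are leaves. Every other node is a system $Ax=b$, $x\ge0$ with independent rows and no integer solution. The entries of $A$ will be produced, but those of $b$ need not be. There are two cases.

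Suppose first that $Ax=b$ alone has no integer solution. Bézout computations produce a basis of the integer vectors in the row space of $A$. Some member $\phi$ of this basis takes a constant value strictly between two integers $y$ and $y+1$. The children, obtained by adding $\phi x\le y$ or $\phi x\ge y+1$, are leaves.

Otherwise, flatness gives an integer row $\phi$, outside the row space of $A$, of width at most $\omega$ on the polytope. Choose $v\in\ker A$ with $\phi v\ge1$, whose entries are signed minors of $A$ or zero. Choose optimal bases for maximizing and for minimizing $\phi x$.

The rows $\psi$ with $\psi v\ge1$ for which both bases stay dual feasible form a polyhedron, whose coefficients can be produced. On it the width is a linear function. By Example 1.3.3(1), one call produces an integer $\psi$ of width at most $\omega$. Choose an integer $y$ with $y<\psi x<y+\omega+2$ on the polytope. The children are the two leaves $\psi x\le y$ and $\psi x\ge y+\omega+2$, and the systems with $\psi x=y+i$ for $1\le i\le\omega+1$.

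The rank rises at every child that is not a leaf. So the size of the tree is bounded in terms of $j$. At each leaf, Farkas' Lemma gives multipliers proving infeasibility. We may take them to be signed minors of the coefficient matrix or zero, so they can be produced.

Now replace $g$ by an unknown $u$, and regard all the integers $y$ as unknowns too. The validity of the multipliers at each leaf is one linear inequality in these unknowns, with coefficients that can be produced. Every integer solution proves that $u$ is not representable, and $u=g$ occurs. One final call maximizes $u$ and produces $g$. □

**Corollary 4.3.2.** *For each $j$ and all sufficiently large $m$, the Frobenius number of $m+1$ integers has no formula of dimension $m-1$, even if Frobenius numbers of at most $j$ list entries are allowed as steps.*

*Proof.* Take $m>\max(n(2),\dots,n(j))$. Replace each new step by its formula, enlarge $p$, and apply Theorem 1.4.1. □

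## 4.4 Conclusion

For $m\ge2$, the least dimension of a formula for the Frobenius number of $m+1$ integers is finite and at least $m$. For three integers it is exactly 2, by Johnson's formula.

# Chapter 5. Future Direction

We do not know whether the least dimension equals $m$ for every $m\ge2$. If it does, then no Frobenius function of three or more integers can be expressed through those of fewer integers.

For $m\ge3$, finding a nonzero relation of norm $O(H^{1/m})$ takes between $\Omega(\sqrt{\log\ell})$ and $O(\log\ell)$ steps. The square root comes from the growth of coefficients in Lemma 3.2.2, and closing the gap seems to require a different passage to the integers.

Finally, our lower bounds concern producing numbers, on specially constructed inputs. They do not address deciding feasibility, or the behavior of almost all inputs.
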